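# Noise pumped oscillators: on the threshold for macroscopic quasi-cycles in a high-gain model with a bounded mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Patti, Fanelli and Rosi coupled an excitatory–inhibitory pair to a fluctuating mediator that removes neurons of both types, and described the resulting quasi-cycles by linearization. We ask whether the mediator can also pump these oscillations. We cap its copy number so that their admissibility condition holds in every state, fix its speed $\sigma$ relative to the neurons, and let the gain $r$ and the population size $V\le\infty$ be large. Put $\varepsilon=1/r+V^{-1/2}$. We prove from the master equation that amplitudes $\varepsilon\ll A\ll1$ follow a power law $A^{-1-\kappa}dA$, where $\kappa(\sigma)$ is determined by an explicit matrix. For $0<\kappa<2$ the variance is of order $\varepsilon^\kappa$, whereas the linear theory predicts $\varepsilon^2$. Above a critical speed, given in closed form, the variance stays of order one, even in infinite populations. For $-1<\kappa<2$ the band-averaged power spectrum is proportional to $\omega^{\kappa-3}$ in the range $1\ll\omega\ll1/\varepsilon$.

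## I. Introduction

A rhythm does not require a limit cycle. When a population model has a stable focus, demographic noise excites the damped mode again and again, and produces the oscillations known as quasi-cycles [1]. The mechanism has been studied in stochastic versions of the Wilson–Cowan equations [2–4]. Di Patti, Fanelli and Rosi [5] recently added to the model of [4] a third species $Z$, which catalyzes the removal of both neuronal types. Using the linear noise approximation, they concluded that $Z$ can displace the spectral peak, remove it, or strengthen the noise.

A fluctuating rate can also change the stability of a system. Random switching between stable linear systems may be unstable [6, 7]. For smooth vector fields with a common zero, Benaïm and Strickler [8] showed that the outcome is governed by the linearized switched system, and they bounded a negative moment of the stationary law in the unstable case. Power laws with an exponent given by the zero of a moment function go back to Kesten [9] and Baxendale and Stroock [10]. Sharp asymptotics for diffusions near invariant surfaces are given in [11]. Related power laws occur in on–off intermittency, where the spectrum has a $1/f$-type range at *low* frequencies [12]. Demographic noise has been added to switching models by linearizing about the switched trajectory [13].

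The linear criteria detect no instability in the model of [5]. Its vector fields have no common zero, and their Jacobians at the mean-field equilibrium commute and all contract the Euclidean norm. These Jacobians, however, describe only a neighbourhood of size $1/r$, where $r$ is the gain of the sigmoid.

Our aim is to determine whether the oscillations seeded by $Z$ stay small when the gain is large. For a bounded mediator evolving on the neuronal time scale, we show that they do so only up to an explicit switching speed. We find the order of the variance on both sides of this threshold and at the threshold, uniformly in the two large parameters. We also find the exact form of the stationary law at intermediate scales and, for a range of speeds, that of the spectrum.

Two ideas are borrowed. Area preservation makes random changes of shape increase the logarithm of the action on average, as in exponential Fermi acceleration [14]. Fast rotations are removed by perturbed test functions [15].

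## II. The three-species model at high gain

Let $x,y$ be the concentrations of excitatory and inhibitory neurons in a volume $V$, and let $n$ be the number of $Z$ molecules in a volume $V_1$. We use the neuronal time $\tau$ of [5] and set

$$\xi=(u,w)=\Big(x-\frac12,\ \frac12-y\Big),\qquad f(s)=\frac1{1+be^{-s}},$$

$$k_n=1+\frac{\gamma n}{V_1},\qquad p_n=\frac{k_n}2,\qquad q_n=1-p_n,$$

with $b,\gamma>0$. Births and deaths of neurons displace $\xi$ by $e_j/V$ at rate $VT_j$:

| | birth of $X$ | death of $X$ | birth of $Y$ | death of $Y$ |
|---|---|---|---|---|
| $e_j$ | $(1,0)$ | $(-1,0)$ | $(0,-1)$ | $(0,1)$ |
| $T_j$ | $f(rw)$ | $k_nx$ | $f(ru)$ | $k_ny$ |

With $\Delta_jg=g(\xi+e_j/V,n)-g(\xi,n)$, the generator of the master equation is

$$\mathcal Lg=\mathcal Dg+\sigma\sum_{m\ne n}Q_{nm}\,[g(\xi,m)-g(\xi,n)],\qquad \mathcal Dg=V\sum_jT_j\Delta_jg. \tag{1}$$

The mediator of [5] has $Q_{n,n+1}=V_1\alpha_z/\delta_z$, $Q_{n,n-1}=n$ and $\sigma=V\delta_z/V_1$, where $\alpha_z,\delta_z$ are its birth and death constants. Thus $\sigma$ is the ratio of the neuronal relaxation time to the lifetime of a $Z$ molecule.

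We allow $V=\infty$. In that case only the mediator is random, and $\mathcal D$ is the derivative along

$$\dot u=f(rw)-p_n-k_nu,\qquad \dot w=p_n-f(ru)-k_nw. \tag{2}$$

Two assumptions are in force throughout. First, births of $Z$ are blocked at a capacity $M\ge1$ with

$$1-\gamma M/V_1>0. \tag{3}$$

Ref. [5] imposes this inequality on the mean copy number. We impose it on every state, so that $1/2\le p_n<1$. In a state with $k_n>2$, both concentrations would fall below $1/2$ whatever the gain, and large excursions would occur for a trivial reason. The proofs apply to any irreducible rate matrix $Q$ on $\{0,\dots,M\}$, and we write $\pi$ for its stationary law.

Second, $b,\gamma,V_1,M,Q$ are fixed and $\sigma$ stays in a compact subset of $(0,\infty)$, while $r<\infty$ and

$$\varepsilon=\frac1r+\frac1{\sqrt V}\to0 .$$

No relation between $r$ and $V$ is required. In the units of [5], keeping $\sigma$ bounded means that $\alpha_z$ and $\delta_z$ are of order $1/V$.

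The positive constants $c,C$ depend only on the fixed data and on the range of $\sigma$. We write $g\asymp g'$ if $c\le g/g'\le C$. We denote by $\mu$ any stationary law of (1), and by $\langle\cdot\rangle$ the corresponding average.

In the linear theory, $\xi$ is a damped rotation with frequency of order $r$. It is driven by white noise of intensity $1/V$ and by the mediator, whose correlation time is of order one. The predicted variance is therefore of order $r^{-2}+V^{-1}\asymp\varepsilon^2$ for every $\sigma$.

## III. Role of species $Z$ in pumping the oscillations

For $\varepsilon\ll|\xi|\ll1$ the sigmoid is almost a step, and the leading part of (2) is

$$\dot u=\mathbf 1_{w>0}-p_n,\qquad \dot w=p_n-\mathbf 1_{u>0}. \tag{4}$$

With $u_\pm=\max(\pm u,0)$, this flow preserves area and the amplitude

$$A=A_n(\xi)=\frac{u_++w_+}{p_n}+\frac{u_-+w_-}{q_n}\asymp|\xi|. \tag{5}$$

Write $p=p_n$ and $q=q_n$. An orbit is the quadrilateral with vertices $(0,pA)$, $(pA,0)$, $(0,-qA)$, $(-qA,0)$. Its sides are traversed at constant speed in times $pA/q$, $A$, $qA/p$, $A$. Hence $u$ is a triangular wave of peak-to-peak height $A$ and period $A/(pq)$, which rises during a fraction $p$ of the period. Let $\theta\in\mathbb R/\mathbb Z$ be the elapsed fraction of the period, counted from the first vertex. The orbit encloses area $A^2/2$, so $d\xi=A\,dA\,d\theta$.

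The damping term of (2) gives $\dot A=-k_nA$. A jump $n\to m$ leaves $\xi$ unchanged but changes the shape of the orbits, and so multiplies the amplitude by $A_m(\xi)/A_n(\xi)$. Put $p'=p_m$ and $q'=q_m$. For uniform $\theta$ the four sides have weights $p^2,pq,q^2,pq$, and the factor is distributed as

$$R_{nm}=U\eta_1+(1-U)\eta_2,\qquad \eta_i=\begin{cases}p/p'&\text{with probability }p,\\ q/q'&\text{with probability }q.\end{cases} \tag{6}$$

Here $U$ is uniform on $[0,1]$, and $U,\eta_1,\eta_2$ are independent. Integrating over $U$ gives

$$\mathbb ER_{nm}^{-2}=\mathbb E(\eta_1\eta_2)^{-1}=(p'+q')^2=1. \tag{7}$$

Since $R_{nm}$ is not constant, Jensen's inequality shows that $I_{nm}=\mathbb E\log R_{nm}$ is strictly positive. *Both the birth and the death of a mediator molecule increase the logarithm of the amplitude on average.* Explicitly,

$$I_{nm}=p^2\log\frac p{p'}+q^2\log\frac q{q'}+2pq\left[\frac{pq'\log(p/p')-p'q\log(q/q')}{p-p'}-1\right]. \tag{8}$$

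This gain balances the damping at the speed

$$\sigma_c=\frac{\sum_n\pi_nk_n}{\sum_{n\neq m}\pi_nQ_{nm}I_{nm}}\in(0,\infty). \tag{9}$$

To follow the moments of $A$, introduce the matrix

$$\mathcal M_{nm}(s)=\sigma Q_{nm}\,\mathbb ER_{nm}^s\quad(m\ne n),\qquad \mathcal M_{nn}(s)=-\sigma\sum_{m\ne n}Q_{nm}-sk_n, \tag{10}$$

and let $\Lambda(s)$ be its Perron eigenvalue. Appendix A establishes the following.

**Proposition 1.** *The function $\Lambda(s)/s$, extended continuously to $s=0$, has a unique real zero $\kappa=\kappa(\sigma)$. As $\sigma$ increases from $0$ to $\infty$, $\kappa$ decreases continuously and strictly from $+\infty$ to $-2$. It vanishes at $\sigma_c$, and $|\kappa|\asymp|\sigma-\sigma_c|$ on compact ranges of $\sigma$.*

We denote by $\pi^*$ the positive probability vector with $\pi^*\mathcal M(\kappa)=0$, and by $\sigma_2<\sigma_c$ the speed at which $\kappa=2$.

## IV. Anomalous fluctuations in large neuronal populations

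The preceding picture assumed a uniform phase. It also ignored the rounding of the sigmoid, the discreteness of the neurons, and the behaviour at amplitudes of order $\varepsilon$ or $1$. Appendices B–D control all these effects and give the following result for the exact process (1).

**Theorem 1.** *Under the two assumptions of Section II, there are constants $\varepsilon_0,K$ with the following property. For $\varepsilon\le\varepsilon_0$ and every stationary law $\mu$ there is a number*

$$\mathcal N\asymp\Big(\int_\varepsilon^1a^{-1-\kappa}da\Big)^{-1}$$

*such that:*

*(i) $\displaystyle\mu(|\xi|\le a)\asymp\mathcal N\int_\varepsilon^as^{-1-\kappa}ds$ for $K\varepsilon\le a\le1$.*

*(ii) $\displaystyle\operatorname{Var}x\asymp\operatorname{Var}y\asymp\langle|\xi|^2\rangle\asymp\mathcal N\int_\varepsilon^1a^{1-\kappa}da$.*

*(iii) If $G(\xi,n)$ is continuous and compactly supported in $\xi\ne0$, then, uniformly as $a+\varepsilon/a\to0$,*

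$$\langle G(\xi/a,n)\rangle=\mathcal Na^{-\kappa}\left[\sum_n\pi_n^*\int G(\xi,n)\,\frac{d\xi}{A_n(\xi)^{2+\kappa}}+o(1)\right]. \tag{11}$$

For fixed $\sigma$, part (ii) yields five regimes:

| speed | $\sigma<\sigma_2$ | $\sigma=\sigma_2$ | $\sigma_2<\sigma<\sigma_c$ | $\sigma=\sigma_c$ | $\sigma>\sigma_c$ |
|---|---|---|---|---|---|
| order of $\operatorname{Var}x$ | $\varepsilon^2$ | $\varepsilon^2\log\frac1\varepsilon$ | $\varepsilon^\kappa$ | $1/\log\frac1\varepsilon$ | $1$ |

The linear theory thus gives the correct order exactly when $\sigma<\sigma_2$. In the middle regime, for $r\ge\sqrt V$, the variance is of order $V^{-\kappa/2}$ in place of the usual $1/V$.

Above $\sigma_c$ the fluctuations are macroscopic, and by (i) the fraction of time spent within distance $a\ge K\varepsilon$ of the centre is only of order $a^{|\kappa|}$. They are oscillatory, since (2) gives $u\dot w-w\dot u=-p_nq_nA+O(1/r)$: outside a core of size $1/r$, the drift always turns in the same direction. By contrast, if $n$ is frozen, every solution of (2) ends within $O(1/r)$ of the centre, by (B2) and (B3) below.

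The theorem is uniform across the threshold. Near $\sigma_c$ it gives the finite-size law

$$\operatorname{Var}x\asymp\frac{\kappa}{\varepsilon^{-\kappa}-1}.$$

Just above threshold, the variance that survives as $\varepsilon\to0$ is therefore of order $\sigma-\sigma_c$.

A single molecule is enough to produce all five regimes. Take $M=1$, $\gamma/V_1=1/2$ and $Q_{01}=Q_{10}=1$. Then $I_{01}+I_{10}=(9\log3-7)/8$, $\mathbb ER_{01}^2=56/27$ and $\mathbb ER_{10}^2=27/16$. Hence

$$\sigma_2=1+\frac{\sqrt{85}}5\approx2.84,\qquad \sigma_c=\frac{20}{9\log3-7}\approx6.93 .$$

We now turn to the power spectrum, the measure $\mathcal P$ defined in the stationary state by $\operatorname{Cov}(x(0),x(\tau))=\int_{\mathbb R}e^{i\omega\tau}\mathcal P(d\omega)$. An orbit of amplitude $A$ has frequency $2\pi p_nq_n/A$. A power law for the amplitude should therefore produce a power law in frequency, and Appendix E proves that it does.

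**Theorem 2.** *In the setting of Theorem 1, fix $\sigma$ with $-1<\kappa<2$, and fix $\lambda>1$. As $1/\Omega+\varepsilon\Omega\to0$,*

$$\mathcal P([\Omega,\lambda\Omega])=(1+o(1))\,\mathcal NC_\kappa\int_\Omega^{\lambda\Omega}\omega^{\kappa-3}d\omega,\qquad C_\kappa=\sum_n\pi_n^*\sum_{j\ge1}\frac{\sin^2(\pi jp_n)}{\pi^2j^2\,(2\pi jp_nq_n)^{\kappa}}. \tag{12}$$

Every decay exponent between $1$ and $4$ is obtained by tuning the speed of the mediator. The exponent tends to $1$ as $\sigma\downarrow\sigma_2$, and it equals $3$ at $\sigma_c$. The scaling range lies above the switching and relaxation rates, unlike the low-frequency range of on–off intermittency.

## V. Conclusion

At high gain, the mediator of [5] acts on the neuronal oscillation multiplicatively. Each reaction event reshapes the orbit and on average enlarges it. For a capped mediator on the neuronal time scale, the competition with damping is summarized by one exponent, which determines the amplitude law, the order of the variance and, for $-1<\kappa<2$, the spectral slope. However weak the coupling $\gamma>0$, there is a finite speed above which the variance no longer vanishes with $\varepsilon$.

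These statements are asymptotic. We have not estimated $\varepsilon_0$, and the constants depend on the cap and on the range of $\sigma$. In particular, the theorems do not cover an uncapped mediator, nor the limit $V\to\infty$ at fixed $\delta_z$, in which $\sigma$ diverges.

## Appendix A: The exponent $\kappa$

The Perron eigenvalue $\Lambda(s)$ is analytic, lies between the smallest and largest row sums of $\mathcal M(s)$, and vanishes at $s=0$. It is convex, because the Collatz–Wielandt formula

$$\Lambda(s)=\min_v\max_n\sum_m\mathcal M_{nm}(s)e^{v_m-v_n}$$

minimizes a jointly convex function of $(s,v)$.

By (7), the row sums at $s=-2$ equal $2k_n>0$. Each $R_{nm}$ exceeds $1$ with positive probability, so the row sums are also positive for large $s$. Hence $\Lambda$ is not linear, and so it is strictly convex. It follows that $\Lambda(s)/s$ is strictly increasing and has a unique zero $\kappa>-2$, which is continuous in $\sigma$.

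The matrix $\mathcal M(s)/\sigma$ depends on $\sigma$ only through the diagonal terms $-sk_n/\sigma$. Thus $\Lambda(s)/(s\sigma)$ is strictly increasing in $\sigma$ for $s\neq0$. The same holds at $s=0$, where $\Lambda'(0)=\pi\mathcal M'(0)\mathbf 1$. So $\kappa$ is strictly decreasing.

For fixed $s>0$ and small $\sigma$ the row sums are negative, whence $\kappa>s$. For fixed $s\in(-2,0)$, convexity and (7) give $\mathbb ER_{nm}^s<1$. The row sums are then negative for large $\sigma$, whence $\kappa<s$. This gives the two limits.

Let $h(s)$ be the right Perron vector with $h_0(s)=1$. Since $h(0)=\mathbf 1$, the numbers $d_n=\lim_{s\to\kappa}s^{-1}\log h_n(s)$ exist and are continuous in $\sigma$. Put $J_{nm}=\log R_{nm}+d_m-d_n$. Dividing the eigenvalue equation by $sh_n(s)$ and letting $s\to\kappa$ gives

$$\sigma\sum_{m\ne n}Q_{nm}\,\mathbb E\int_0^{J_{nm}}e^{\kappa v}dv=k_n. \tag{A1}$$

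Now $\int_0^Je^{\kappa v}dv=J+\kappa\int_0^J(J-v)e^{\kappa v}dv$, and the last integral is comparable to $J^2$. Also $\mathbb EJ_{nm}^2\ge\operatorname{Var}\log R_{nm}>0$. Average (A1) against $\pi$. The terms $d_m-d_n$ cancel, and we find that $\sigma_c-\sigma$ equals $\kappa$ times a factor comparable to $1$. This proves Proposition 1. ∎

## Appendix B: The energy and the time spent near the axes

From now on $\varepsilon$ is small, and $\langle g;E\rangle$ means $\langle g\mathbf 1_E\rangle$.

For $V<\infty$, each neuronal copy number is dominated by an immigration–death process with stationary law Poisson$(V)$. For $V=\infty$, the square $0\le x,y\le1$ is invariant and attracting. Stationary laws therefore exist, and

$$\langle|\xi|^2;|\xi|>3\rangle\le Ce^{-cV}, \tag{B1}$$

which is smaller than any power of $\varepsilon$.

We use $\langle\mathcal Lg\rangle=0$ for bounded, Lipschitz, piecewise smooth $g$. For $V=\infty$, $\mathcal Dg$ is then the forward derivative along (2), and the identity follows by dominated convergence. In that case all second-order remainders below are absent.

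Define $u_n$ by $f(ru_n)=p_n$, and put

$$\Phi_n(u)=\int_{u_n}^u(f(rv)-p_n)\,dv\ge0,\qquad H=H_n(\xi)=\varepsilon+\Phi_n(u)+\Phi_n(w).$$

Since $u_n=O(1/r)$ and $|f(ru)-\mathbf 1_{u>0}|\le Ce^{-r|u|}$, we have

$$H=p_nq_nA_n+O(\varepsilon),\qquad \xi\cdot\nabla H=H+O(\varepsilon),\qquad H\asymp|\xi|+\varepsilon. \tag{B2}$$

Also $|\Delta_jH|\le1/V$ and $VH^2\ge1$.

The drift (2) is $\mathbf v-k_n\xi$, where $\mathbf v=(\Phi_n'(w),-\Phi_n'(u))$ is orthogonal to $\nabla H$. Therefore

$$\mathcal DH=-k_n\,\xi\cdot\nabla H+\mathcal E,\qquad \mathcal E=\sum_jT_j\,(V\Delta_jH-e_j\cdot\nabla H). \tag{B3}$$

Every term of $\mathcal E$ is nonnegative, because $H$ is convex.

Let $\rho=1/r+K_0/V$, with the constant $K_0$ fixed in the next proof, and put $\beta=e^{-|u|/\rho}+e^{-|w|/\rho}$. Treating $r\le V$ and $r>V$ separately, one finds

$$f(ru+r/V)-f(ru-r/V)\le\frac{Ce^{-|u|/\rho}}{V\rho}. \tag{B4}$$

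It follows that $\mathcal E\le C$ everywhere, and that $\mathcal E\le C\beta/(V\rho)$ on bounded sets.

We write $\mathcal S_L(a)=\{a/L\le H\le La\}$ and call such a set a shell.

**Lemma 1.** *For every $L>1$ there are $L',C$ such that, for $C\varepsilon\le a\le L$,*

$$\langle\beta;\mathcal S_L(a)\rangle\le C\frac\rho a\,\mu(\mathcal S_{L'}(a)),\qquad \langle\mathcal E/H;\mathcal S_L(a)\rangle\le C\frac{\varepsilon^2}{a^2}\,\mu(\mathcal S_{L'}(a)).$$

*Proof.* Put $c_0=\frac14\min_nq_n$. If $|u|\le c_0$ and $|w|\ge C/r$, the drift $f(rw)-p_n-k_nu$ has the sign of $w$ and modulus at least $c_0$. The function $G(u)=\int_0^ue^{-|v|/\rho}dv$ satisfies $|G|\le\rho$ and, in this region,

$$\mathcal DG=e^{-|u|/\rho}\,[f(rw)-p_n-k_nu+O(1/K_0)].$$

Fix $K_0$ so that the error term is at most $c_0/2$.

By (B2), $\mathcal S_L(a)$ lies in an annulus $|\xi|\asymp a$. For small $\eta=\eta(L)$, choose a smooth $\chi(\xi)$ with $|\nabla\chi|\le C/a$ such that:

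- $\chi$ has the sign of $w$;
- $|\chi|=1$ on the part of the annulus where $|u|\le\eta a$;
- $\chi$ is supported where $|u|\le2\eta a\le c_0$ and $|w|\asymp a$.

Then $\mathcal L(\chi G)=\chi\mathcal DG+O(\rho/a)\mathbf 1_{\mathcal S_{L'}(a)}$ and $\chi\mathcal DG\ge\frac{c_0}2|\chi|e^{-|u|/\rho}$. Stationarity gives the required bound for $e^{-|u|/\rho}$ on $|u|\le\eta a$. Elsewhere $e^{-|u|/\rho}\le\rho/(\eta a)$.

The term $e^{-|w|/\rho}$ is treated in the same way, the drift of $w$ having the sign of $-u$. The second inequality follows from the first and from $\mathcal E\le C\beta/(V\rho)$. ∎

## Appendix C: Comparison of neighbouring scales

The first estimate shows that the process cannot be trapped at small amplitudes. It includes the core $H\asymp\varepsilon$, where (4) is not a valid approximation.

**Lemma 2.** *There are $N,L,a_0$ such that $\langle H^N;H\le a\rangle\le Ca^N\mu(a<H\le La)$ for $\varepsilon\le a\le a_0$.*

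*Proof.* For each $n$ choose $m\ne n$ with $Q_{nm}>0$, and put $\zeta=\xi-(u_n,u_n)$. Then

$$H_m-H_n=(p_n-p_m)(\zeta_1+\zeta_2)+2\Phi_m(u_n), \tag{C1}$$

and the last term is a positive constant divided by $r$. Let $\mathcal K$ be the quadrant in which both $\zeta_i$ have the sign of $p_n-p_m$. Let $\mathcal B=\{|\zeta|\le2\eta\varepsilon\}$, with $\eta\in(0,1]$ chosen below.

*Step 1: a corrected logarithm.* Take a smooth function of the direction of $\zeta$ which equals a branch of $-\arg\zeta$ outside $\mathcal K$. Multiply it by a radial cutoff which vanishes for $|\zeta|\le\eta\varepsilon$ and equals $1$ outside $\mathcal B$. Call the result $\Theta$. It satisfies $|\nabla^i\Theta|\le C_\eta H^{-i}$ for $i\le2$.

We have $\zeta_1\Phi_n'(u)\ge c|\zeta_1|\min(1,r|\zeta_1|)$, and likewise for $w$. Hence, outside $\mathcal K\cup\mathcal B$,

$$\mathbf v\cdot\nabla\Theta=\frac{\zeta_1\Phi_n'(u)+\zeta_2\Phi_n'(w)}{|\zeta|^2}\ge\frac{c_\eta}H .$$

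For $H\le1$, Taylor's formula, (B3) and $VH^2\ge1$ give

$$\mathcal D\log H=\mathcal E/H+O(1),\qquad \mathcal D(H\Theta)=H\,\mathbf v\cdot\nabla\Theta+\Theta\mathcal E+O_\eta(H).$$

Put $\ell=\log H+C_1H\Theta$. Choose $C_1=C_1(\eta)$ large, and then $a_1$ small. On $\{H\le a_1\}$ we obtain

$$\mathcal D\ell\ge1\ \text{ outside }\mathcal K\cup\mathcal B,\qquad \mathcal D\ell\ge\frac{\mathcal E}{2H}-C_2(\eta)\ \text{ everywhere}. \tag{C2}$$

By decreasing $a_1$ we can also make $|\ell-\log H|$ as small as we wish there.

*Step 2: $\mathcal Le^{N\ell}\ge e^{N\ell}$ on $\{H\le a_1\}$ for a large constant $N$.* Since $|\Delta_j\ell|\le C/(VH)\le C\varepsilon$, we have $N|\Delta_j\ell|\le1$ for small $\varepsilon$. The inequality $e^s-1\ge s+s^2/3$, valid for $|s|\le1$, then gives

$$e^{-N\ell}\mathcal Le^{N\ell}\ge N\mathcal D\ell+\frac{N^2}3V\sum_jT_j(\Delta_j\ell)^2+\sigma Q_{nm}e^{N(\ell_m-\ell_n)}-C.$$

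Because $\mathcal D\ell\ge-C_2$, it suffices to show that at each point one of the following holds:

$$\text{(a) }\mathcal D\ell\ge1,\qquad \text{(b) }V\sum_jT_j(\Delta_j\ell)^2\ge c,\qquad \text{(c) }H_m\ge(1+c)H_n.$$

Outside $\mathcal K\cup\mathcal B$ we have (a). On $\mathcal K\setminus\mathcal B$ we have (c), by (C1). On $\mathcal B$ we distinguish two cases, separated by a constant $K_1\ge1$.

Suppose first that $r\ge K_1\sqrt V$, and take $\eta=1$. On $\mathcal B$ we have $H\asymp V^{-1/2}$, with constants independent of $K_1$. Consider the death of an $X$, for which $T_j\ge1/4$, and put $D=V[\Phi_n(u)-\Phi_n(u-1/V)]$. If $|D|\ge c_0$, then $|\Delta_j\ell|\ge c/\sqrt V$, which gives (b).

If $|D|<c_0$, we claim that $\Phi_n'(u)-D\ge c\min(1,r/V)$. This is clear when $\Phi_n'(u)\ge2c_0$. Otherwise $f(ru)\in[p_n-c_0,p_n+2c_0]$, so $ru$ is bounded, and the claim follows from

$$\Phi_n'(u)-D\ge\tfrac12\big[f(ru)-f(ru-r/(2V))\big].$$

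Consequently $\mathcal E/H\ge c\min(\sqrt V,r/\sqrt V)\ge cK_1$ for small $\varepsilon$. Fix $K_1$ so large that (C2) gives (a).

Suppose next that $r<K_1\sqrt V$, which includes $V=\infty$. Then $\varepsilon\le(1+K_1)/r$. For small $\eta$ the last term of (C1) dominates on $\mathcal B$, and (c) holds.

*Step 3: truncation.* Let $\varphi$ be smooth and nondecreasing, equal to $e^{Ns}$ for $s\le C_3$ and constant for $s\ge C_3+1$. Put $g=a^N\varphi(\ell-\log a)$ on $\{H\le a_1\}$, and extend it by its maximal value. Take $C_3$ large, then $L$ large, then $a_0$ small.

By Step 2, $\mathcal Lg\ge cH^N$ on $\{H\le a\}$. On $\{H>La\}$ we have $\mathcal Lg=0$. In between, $\mathcal Lg\ge-Ca^N$, because $\varphi'\ge0$, $\mathcal D\ell\ge-C_2$ and $V(\Delta_j\ell)^2\le C$. The lemma follows from $\langle\mathcal Lg\rangle=0$. ∎

The second estimate excludes trapping at large amplitudes.

**Lemma 3.** *There are $N,L$ such that $\langle H^{-N};H\ge a\rangle\le Ca^{-N}\mu(a/L\le H<a)$ for $C\varepsilon\le a\le1$.*

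*Proof.* Let $g=a^{-N}\varphi(H/a)$, where $\varphi\ge0$ is smooth, vanishes on $[0,1/4]$ and equals $s^{-N}$ for $s\ge1/2$. Since $g\ge0$, we have $\mathcal Lg\ge\mathcal Dg-Cg$, with $C$ independent of $N$. On $\{H\ge a\}$, the convexity of $s^{-N}$, (B2) and (B3) give

$$\mathcal Dg\ge NH^{-N}\big(\tfrac12-\mathcal E/H\big).$$

Fix $N$ large. On $\{a/4\le H<a\}$ we have $\mathcal Lg\ge-Ca^{-N}(1+\mathcal E/H)$, and on $\{H<a/4\}$ we have $\mathcal Lg\ge0$. Stationarity yields

$$\langle H^{-N};H\ge a\rangle\le Ca^{-N}\mu(a/4\le H<a)+C\langle H^{-N}\mathcal E/H;\,H\ge a/4\rangle .$$

Since $\mathcal E$ is bounded, the part of the last term where $H$ exceeds a large constant is at most a quarter of the left side. By Lemma 1, applied on dyadic shells, the rest is at most $C(\varepsilon/a)^2\langle H^{-N};H\ge a/L\rangle$. Its part on $\{H\ge a\}$ is absorbed when $a/\varepsilon$ is large, and the remaining part has the required form. ∎

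From now on $L$ and $N$ are the larger of the constants in the two lemmas, and $W(a)=\mu(\mathcal S_L(a))$. Together the lemmas give

$$\big\langle\min(H/a,\,a/H)^N\big\rangle\le CW(a)\qquad\text{for }C\varepsilon\le a\le1/C. \tag{C3}$$

In particular $W(a)>0$, and $\mu(\mathcal S_{L'}(a))\le C_{L'}W(a)$ for every $L'$.

## Appendix D: Averaging and the stationary law

For a function $G(\xi,n)$, let $\bar G$ be its average over $\theta$ at fixed $A$ and $n$. For a family of functions $\varphi=(\varphi_n(t))$ on the line, put

$$\mathcal A\varphi(t,n)=-k_n\varphi_n'(t)+\sigma\sum_{m\ne n}Q_{nm}\,[\mathbb E\varphi_m(t+\log R_{nm})-\varphi_n(t)].$$

**Lemma 4.** *Let $\delta=a+\varepsilon/a$ be small.*

*(a) Suppose that $G$ is continuous, compactly supported in $\xi\neq0$, and $C^2$ on each closed quadrant. Then $|\langle(G-\bar G)(\xi/a,n)\rangle|\le C\delta W(a)$.*

*(b) Suppose that the $\varphi_n$ are smooth, equal to a common constant near $-\infty$, and equal to a common constant near $+\infty$. Then $|\langle\mathcal A\varphi(\log(A/a),n)\rangle|\le C\delta W(a)$.*

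*The constants depend on $G$ and $\varphi$ only through the supports of $G$ and $\varphi_n'$ and through their $C^2$ and $C^3$ norms, respectively.*

*Proof.* (a) Define

$$\Psi(A,\theta,n)=\frac A{p_nq_n}\int_0^\theta(G-\bar G)\,d\theta' .$$

This function is periodic in $\theta$ and has the same regularity as $G$, with compact support in $\xi\neq0$. Its derivative along (4) is $G-\bar G$.

Let $g=a\Psi(\xi/a,n)$. At distance greater than $1/V$ from the axes, Taylor's formula gives

$$\mathcal Lg=(G-\bar G)(\xi/a,n)+O\big(\beta+a+1/(Va)\big).$$

The first error comes from the sigmoid, the second from the damping and the mediator jumps, and the third from the discreteness of the neurons. At the remaining points $\mathcal Lg=O(1)$ and $\beta\ge c$, so the same formula holds. All terms vanish outside a shell $\mathcal S_{L'}(a)$. Average, and apply Lemma 1 and (C3).

(b) Let $g=\varphi_n\big(\log(H/(p_nq_na))\big)$. Again $\mathcal Lg$ is supported in a shell. By (B2) and (B3), it equals $G(\xi/a,n)+O(\varepsilon/a+\mathcal E/H)$ there, where

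$$G=-k_n\varphi_n'(\log A_n)+\sigma\sum_{m\neq n}Q_{nm}\,[\varphi_m(\log A_m)-\varphi_n(\log A_n)].$$

By (6), $\bar G=\mathcal A\varphi(\log A,n)$. Stationarity, Lemma 1, (C3) and part (a) give the claim. ∎

*Proof of Theorem 1. Step 1: an almost conserved flux.* Take a smooth nondecreasing $\vartheta$, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, with $\vartheta'>0$ on a large interval centred at $0$. Put

$$\psi_n(t)=\int_{-\infty}^{t+d_n}e^{\kappa v}\vartheta(v)\,dv,\qquad \Gamma=\mathcal A\psi .$$

With $s=t+d_n$, identity (A1) gives

$$\Gamma(t,n)=\sigma\sum_{m\ne n}Q_{nm}\,\mathbb E\int_s^{s+J_{nm}}e^{\kappa v}\,[\vartheta(v)-\vartheta(s)]\,dv .$$

Each integral is nonnegative, whatever the sign of $J_{nm}$. So $\Gamma$ is nonnegative, compactly supported, and positive wherever $\vartheta'(s)>0$. By continuity in $(t,\sigma)$, we have $\Gamma(\log(A/a),n)\ge c$ on $\mathcal S_L(a)$ when $\delta$ is small. Together with (C3), this shows that

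$$F(a):=a^\kappa\big\langle\Gamma(\log(A/a),n)\big\rangle\asymp a^\kappa W(a).$$

For $0\le v\le1$, the family $\psi_n(t)-e^{\kappa v}\psi_n(t-v)$ satisfies the hypothesis of Lemma 4(b), uniformly in $v$ and $\sigma$. Therefore

$$|F(a)-F(e^va)|\le C(a+\varepsilon/a)\,F(a).$$

These relative errors are summable along a geometric sequence of scales. For a large constant $K_2$ we conclude that

$$\Big|\log\frac{F(a')}{F(a)}\Big|\le C\Big(a'+\frac\varepsilon a\Big)\qquad\text{for }K_2\varepsilon\le a\le a'\le1/K_2. \tag{D1}$$

Define

$$\mathcal N=F(\sqrt\varepsilon)\Big/\sum_n\pi_n^*\int\Gamma(t,n)e^{-\kappa t}dt .$$

Then $W(a)\asymp\mathcal Na^{-\kappa}$ in the range of (D1). Applying (C3) at the two ends of this range extends the upper bound: for every $L'$,

$$\mu(\mathcal S_{L'}(a))\le C_{L'}\,\mathcal Na^{-\kappa}\qquad\text{for }\varepsilon\le a\le L'. \tag{D2}$$

Now sum over dyadic shells, using $H\ge\varepsilon$ and (B1). The condition that the total mass is one gives the stated order of $\mathcal N$. The same summation gives (i) and the upper bounds in (ii).

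*Step 2: the local limit.* Take any sequence of parameters with $a+\varepsilon/a\to0$ along which $\sigma$ converges. By (D2), the laws of $(\xi/a,n)$, multiplied by $a^\kappa/\mathcal N$, are vaguely precompact on $\xi\ne0$. Let $\nu$ be a limit point. By Lemma 4(a), the phase is uniform under $\nu$, given $A$ and $n$.

Put $\tilde\nu_n(dt)=e^{\kappa t}\nu(\log A\in dt,\,n)$. By (D2), these measures have uniformly bounded mass on unit intervals, so they are tempered. Apply Lemma 4(b) to $\varphi_n=e^{\kappa t}g_n(t)$, with arbitrary $g_n\in C_c^\infty$. In the limit this gives a system of convolution equations for the row vector $\tilde\nu$. With the convention $\hat\nu(\omega)=\int e^{i\omega t}\tilde\nu(dt)$, its distributional Fourier transform reads

$$\hat\nu(\omega)\,\mathcal M(\kappa+i\omega)=0.$$

For $\omega\ne0$ and $h=h(\kappa)$,

$$|\mathcal M_{nn}(\kappa+i\omega)|\,h_n>|\mathcal M_{nn}(\kappa)|\,h_n=\sum_{m\ne n}\mathcal M_{nm}(\kappa)h_m\ge\sum_{m\ne n}|\mathcal M_{nm}(\kappa+i\omega)|\,h_m .$$

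So $\mathcal M(\kappa+i\omega)$ is invertible by diagonal dominance, and $\hat\nu$ is supported at $0$. Each $\tilde\nu_n$ thus has a polynomial density, which is constant by the bound on unit intervals. The vector of these constants annihilates $\mathcal M(\kappa)$, so it is a multiple of $\pi^*$.

By (D1), $F(a)/F(\sqrt\varepsilon)\to1$, and the definition of $\mathcal N$ forces the multiple to be $1$. Hence $\nu=\pi_n^*A^{-1-\kappa}dA\,d\theta$ for every limit point, which proves (iii).

*Step 3: the lower bound on the variance.* For $K$ large and $K\varepsilon\le a\le1/K$, part (iii) shows that both sets $\{\pm u\ge a,\ |\xi|\le3a\}$ have mass at least $c\mathcal Na^{-\kappa}$. On one of them $|u-\langle u\rangle|\ge a$. Summing over $a=4^{-j}$ bounds $\operatorname{Var}x$ from below as required. The argument for $y$ is the same. ∎

## Appendix E: The power spectrum

Put $a=1/(\lambda\Omega)$. For an observable $g$, write $g(\tau)$ for its value along the stationary process. Let $\|g\|^2$ be its spectral mass in $[\Omega,\lambda\Omega]$, divided by $\mathcal Na^{2-\kappa}$. Then $\|\cdot\|$ is a seminorm. Since $\sin^4(a\omega/2)\ge c$ on the band,

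$$\mathcal Na^{2-\kappa}\|g\|^2\le\min\Big\{\langle g^2\rangle,\ C\,\mathbb E|g(2a)-2g(a)+g(0)|^2\Big\}. \tag{E1}$$

Let $\chi$ be a smooth radial cutoff, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, and put $\chi_s=\chi(\xi/s)$. For fixed large $B$, split

$$u=u\chi_{a/B}+u(\chi_{Ba}-\chi_{a/B})+u(\chi_3-\chi_{Ba})+u(1-\chi_3)=:g_1+g_2+g_3+g_4 .$$

*Small and very large amplitudes.* Since $\kappa<2$, (D2) gives $\limsup\|g_1\|^2\le CB^{\kappa-2}$. By (B1), $\|g_4\|\to0$.

*Large amplitudes.* Put $G=\mathcal Lg_3=\sum_jT_jV\Delta_jg_3$. The factors $V\Delta_jg_3$, read as $e_j\cdot\nabla g_3$ when $V=\infty$, are bounded and have gradients $O(1/|\xi|)$. With (B4), or the bound $rf'(ru)\le Cre^{-r|u|}$ when $V=\infty$, this gives

$$|G|\le C,\qquad |\mathcal LG|\le C\Big(\frac1{|\xi|}+\frac\beta\rho\Big)\mathbf 1_{Ba/2\le|\xi|\le7}.$$

Sum over dyadic shells, using Lemma 1, (D2) and $\kappa>-1$. We obtain $\langle|\mathcal LG|\rangle\le C\mathcal N(Ba)^{-1-\kappa}$. By stationarity,

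$$\mathbb E|G(a)-G(0)|^2=2\langle G\,(G-e^{a\mathcal L}G)\rangle\le Ca\,\langle|\mathcal LG|\rangle .$$

Dynkin's formula writes the second difference of $g_3$ as $\int_0^a[G(\tau+a)-G(\tau)]\,d\tau$ plus two martingale increments. The second moment of the integral is at most $C\mathcal Na^{2-\kappa}B^{-1-\kappa}$. The increments have variance at most

$$\frac{Ca}V\,\mu(a\le|\xi|\le7)\le\frac{Ca}V\,\mathcal Na^{-1-\kappa}=o(\mathcal Na^{2-\kappa}).$$

By (E1), $\limsup\|g_3\|^2\le CB^{-1-\kappa}$.

*Amplitudes of order $a$.* Consider the path $s\mapsto\xi(as)/a$ on a bounded interval, with initial points converging to a nonzero limit. The mediator jumps with probability $O(a)$, the martingale part has variance $O(1/(Va))$, and the drift is locally bounded. Since $ra\to\infty$, every limit path is Lipschitz, solves the first equation of (4) when $w\ne0$, and solves the second when $u\ne0$. Such a path crosses the axes transversally, so it is the periodic solution of (4). The convergence in probability is therefore uniform over compact sets of nonzero initial points.

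Write $g_2=a\tilde g(\xi/a)$, and let $\tilde g_j(A,n)$ be the Fourier coefficients of $\tilde g$ in $\theta$. The convergence just established and (11) give, for every $s\ge0$,

$$\frac{\mathbb E[g_2(0)g_2(as)]}{\mathcal Na^{2-\kappa}}\to\sum_n\pi_n^*\int_0^\infty\frac{dA}{A^{1+\kappa}}\sum_{j\in\mathbb Z}|\tilde g_j(A,n)|^2\,e^{2\pi ijp_nq_ns/A}.$$

By Lévy's continuity theorem the rescaled spectral measures converge weakly. The limit has no atom away from $0$, so

$$\|g_2\|^2\to\sum_n\pi_n^*\int_0^\infty\frac{dA}{A^{1+\kappa}}\sum_{j\ge1}|\tilde g_j(A,n)|^2\ \mathbf 1\Big\{\frac1\lambda\le\frac{2\pi jp_nq_n}A\le1\Big\}. \tag{E2}$$

*Removal of the cutoffs.* Uniformly in $B$, the function $\partial_\theta\tilde g$ has total variation $O(A)$, so $|\tilde g_j|\le CA/j^2$. The indicator in (E2) forces $j\asymp A$. The inner sum therefore vanishes for small $A$ and is $O(1/A)$ otherwise. Since $\kappa>-1$, dominated convergence applies as $B\to\infty$.

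In that limit $\tilde g$ becomes the triangular wave $u$, for which

$$|\tilde g_j|=\frac{A\,|\sin\pi jp_n|}{2\pi^2j^2p_nq_n}.$$

The substitution $\omega=2\pi jp_nq_n/A$ turns the right side of (E2) into $C_\kappa\int_{1/\lambda}^1\omega^{\kappa-3}d\omega$. The bounds on $\|g_1\|$ and $\|g_3\|$ vanish as $B\to\infty$. By the triangle inequality, $\|u\|^2$ converges to this same value, which is (12). ∎
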